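\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An optimal first-order method for quasiconvex vector
optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, up to an absolute constant, the
dimension-free oracle complexity of solving a constrained
$K$--quasiconvex vector optimization problem globally. If the
Jacobian is $L$--Lipschitz and a solution lies within distance $R$, a
new projection method finds an $\varepsilon$--weakly efficient point
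with $O(LR^2/\varepsilon)$ evaluations. The bound does not depend on
the dimension, the number of objectives, the ordering cone, the convex
feasible set or the size of the gradients. Earlier dimension-free
bounds are of order $\varepsilon^{-2}$, except for one objective
without constraints. More generally, if the generalized Jacobian has a
concave modulus $\mu$, the error after $N$ evaluations is of order
$(R/\sqrt N)\,\mu(R/\sqrt N)$, and the method need not know $\mu$.
For every cone and every $\mu$, no randomized method does better.
Nondifferentiable objectives are included, and a restarted version
converges to a weakly efficient point.
\end{abstract}

\noindent{\bf Keywords:} Vector optimization; $K$--quasiconvexity;
Oracle complexity; Projection method.

\medskip

\noindent{\bf Mathematics Subject Classification (2020):} 90C26;
90C29; 90C60.

\section{Introduction}\label{sec:intro}

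In vector optimization one minimizes a map $F$ over a closed convex
set $C$, comparing values through the order induced by a cone $K$.
When $F$ describes preferences or ratios, its level sets are often
convex although $F$ is not. Such maps are called $K$--quasiconvex.
Their weighted sums may have nonglobal local minima, which is one
reason for the interest in descent methods that work with $F$ itself;
see \cite{fliege,fukuda}.

Bello Cruz, Bento, Bouza Allende and Costa \cite{source}, extending
\cite{bello-melo}, gave conditions under which the inexact projected
gradient method converges on smooth $K$--quasiconvex problems. They
also asked for a scalarization-free subgradient method for the
nondifferentiable case. Related convergence results can be found in
\cite{apolinario,bello-sub,cruzneto,minh}. The limit obtained in
\cite{source} is only a stationary point, and no rate is given. For
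convex multiobjective problems, in contrast, weak efficiency is
approached at known rates; see \cite{tanabe}. This raises the question
of how much work it takes to solve a smooth quasiconvex vector problem
globally.

The closest results concern one objective. The normalized subgradient
method of Nesterov \cite{nesterov} minimizes an $M$--Lipschitz
quasiconvex function to accuracy $\varepsilon$ in
$O(M^2R^2/\varepsilon^2)$ steps, where $R$ is the distance to a
solution; see also \cite{hu,khachatryan,kiwiel}. If the gradient is
$L$--Lipschitz and there are no constraints, $O(LR^2/\varepsilon)$
steps suffice, as shown by Hazan, Levy and Shalev-Shwartz
\cite{hazan}. The reason is that the gradient vanishes at the
solution, so the $\varepsilon$--solutions contain a ball of radius
$\sqrt{2\varepsilon/L}$. This ball disappears when two objectives
conflict or a constraint is active. For $F(x)=(x_1,-x_1)$, the points
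where both objectives are at most $\varepsilon$ form a slab of width
$2\varepsilon$. To our knowledge, the best dimension-free bound in
these cases has remained $O(M^2R^2/\varepsilon^2)$, obtained by
applying the subgradient method to a maximum of objectives. Smooth
constrained problems were treated recently in \cite{martinez} under
quasar-convexity, which quasiconvexity does not imply.

We prove that $O(LR^2/\varepsilon)$ evaluations suffice for every $K$
and every $C$, and that this is optimal. The same method is optimal
for every other concave modulus of the Jacobian, down to the Lipschitz
nondifferentiable case, where it recovers the order
$\varepsilon^{-2}$. One of its versions is a descent method with no
scalarization fixed in advance, as requested in \cite{source}. The
bound appears to be new also for minimax problems with smooth
quasiconvex data and for quasiconvex programs with functional
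constraints. As is usual in quasiconvex minimization, at a point where
a gradient vanishes we ask the oracle for a normal to the level set.
For pseudoconvex objectives, values and Jacobians are enough.

The proof replaces the missing ball with one half-ball for each
objective. These half-balls are unknown, and their intersection may
have empty interior. Nevertheless, they force a useful alternative.
Either the normals to the level sets at two nearby points are almost
equal, or their sum defines a cut with a large margin. We choose the
two points so that the same cut has margin of order
$\sqrt{\varepsilon/L}$ in both cases. The other ingredients are known.
The subproblem is a trust-region linearization as in \cite{madsen},
and the use of a trial point followed by a separating hyperplane comes
from \cite{korpelevich,solodov}. Counting steps of a fixed radius
through the decrease of a squared distance is the argument of
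\cite{nesterov}; it is used with an exact ball oracle in
\cite{broximal}.

Section \ref{sec:prelim} fixes the notation and the oracle. The method
is described in Section \ref{sec:alg} and analyzed in Section
\ref{sec:conv}. Section \ref{sec:lower} contains the matching lower
bound, and Section \ref{sec:final} discusses the hypotheses.

\section{Basic definitions and preliminary material}\label{sec:prelim}

Norms are Euclidean, and $B(x,r)$ is the closed ball with center $x$
and radius $r$. Let $C\subset\RR^n$ be nonempty, closed and convex,
with projection $P_C$ and normal cone $N_C$. Let $K\subset\RR^m$ be a
closed, convex and pointed cone with nonempty interior. We write
$a\preceq_K b$ if $b-a\in K$, and $a\prec_K b$ if
$b-a\in\operatorname{int}K$. Given $F:\RR^n\to\RR^m$, we study
\begin{equation}\label{P}
\min\nolimits_K F(x),\quad\text{s.t. }x\in C.
\end{equation}
A point $x\in C$ is \emph{weakly efficient} if no $y\in C$ satisfies
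$F(y)\prec_K F(x)$.

Errors are measured along a fixed vector $e\in\operatorname{int}K$.
Let $K^\star$ be the positive polar cone of $K$, let
$\Omega:=\{\omega\in K^\star:\ip{\omega}{e}=1\}$, and let $G$ be the
set of extreme points of the compact convex set $\Omega$. Put
\[
\varphi(a):=\max_{\omega\in\Omega}\ip{\omega}{a}
=\min\{t\in\RR: a\preceq_K te\},\qquad
f_\omega(x):=\ip{\omega}{F(x)}.
\]
For $K=\RR^m_+$ and $e=(1,\dots,1)$, the functions $f_\omega$ with
$\omega\in G$ are the components of $F$, and $\varphi$ is the largest
coordinate.

\begin{dfn}
The \emph{efficiency gap} of $x\in C$ is
\[
\Gamma(x):=\sup\{t\in\RR: F(y)\preceq_K F(x)-te\text{ for some }y\in C\}.
\]
We call $x$ \emph{$\varepsilon$--weakly efficient} if
$\Gamma(x)\le\varepsilon$.
\end{dfn}

Clearly $\Gamma\geq0$, and $\Gamma$ vanishes exactly at the weakly
efficient points. For the orthant it is the merit function used in
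\cite{tanabe}. To a \emph{reference vector} $b\in\RR^m$ we associate,
as in \cite{pascoletti}, the function $\Phi_b(x):=\varphi(F(x)-b)$.
Since $F(y)\preceq_K F(x)-te$ implies $\Phi_b(y)\le\Phi_b(x)-t$, we
have
\begin{equation}\label{gap}
\Gamma(x)\le\Phi_b(x)-\inf_C\Phi_b .
\end{equation}
So the minimizers of $\Phi_b$ on $C$ are weakly efficient. Conversely,
a weakly efficient point $x$ minimizes $\Phi_b$ on $C$ for $b=F(x)$.

The map $F$ is \emph{$K$--quasiconvex} if the set
$\{x:F(x)\preceq_K b\}$ is convex for each $b\in\RR^m$. The elements
of $G$ span the extreme rays of $K^\star$, so the theorem of Benoist,
Borwein and Popovici takes the following form.

\begin{thm}[Theorem 3.1 of \cite{benoist}]\label{thm:bbp}
$F$ is $K$--quasiconvex if and only if $f_\omega$ is quasiconvex for
every $\omega\in G$.
\end{thm}

Throughout the paper $F$ is $K$--quasiconvex and locally Lipschitz. We
denote Clarke's generalized Jacobian by $\partial F(x)$ and fix an
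arbitrary selection $J(x)\in\partial F(x)$. If $F$ is continuously
differentiable, $J$ is its Jacobian. By \cite[Theorem 2.6.6]{clarke},
$\partial f_\omega(x)=\{A^T\omega:A\in\partial F(x)\}$. The next fact
is standard.

\begin{lem}\label{lem:normal}
For each $\omega\in G$ and $x\in\RR^n$ there is a unit vector
$u_\omega(x)$ such that $J(x)^T\omega=\|J(x)^T\omega\|\,u_\omega(x)$
and
\begin{equation}\label{normal}
f_\omega(z)<f_\omega(x)\quad\Longrightarrow\quad
\ip{u_\omega(x)}{x-z}>0 .
\end{equation}
\end{lem}

\begin{proof}
By Theorem \ref{thm:bbp}, the open set
$U=\{z:f_\omega(z)<f_\omega(x)\}$ is convex. It does not contain $x$.
If $J(x)^T\omega=0$, take a unit vector that separates $x$ from $U$,
or any unit vector if $U$ is empty.

Suppose that $J(x)^T\omega\ne0$, and let $z\in U$. If $f_\omega$ is
differentiable at a point $x'$ close to $x$, then
$f_\omega(z)<f_\omega(x')$, and quasiconvexity gives
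$\ip{\nabla f_\omega(x')}{x'-z}\ge0$. The set $\partial f_\omega(x)$
is the convex hull of the limits of such gradients
\cite[Theorem 2.5.1]{clarke}. Hence $\ip{J(x)^T\omega}{x-z}\ge0$ for
all $z\in U$, and the inequality is strict because $U$ is open.
\end{proof}

\begin{dfn}\label{def:oracle}
An \emph{evaluation} at $x$ returns $F(x)$, $J(x)$ and, on request,
the vectors $u_\omega(x)$ for at most $m$ elements $\omega\in G$.
\end{dfn}

The vector $u_\omega(x)$ is a quasi-subgradient in the sense of
\cite{greenberg}, as used in \cite{kiwiel}. It adds information only
if $J(x)^T\omega=0$ at a point that does not minimize $f_\omega$. This
never happens when the functions $f_\omega$, $\omega\in G$, are
continuously differentiable and pseudoconvex.

\section{A projection algorithm with two trial points}\label{sec:alg}

The method has one step parameter $r>0$. It also uses reference
vectors $b^k$, whose choice is discussed in Section \ref{sec:conv}. We
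write $\dir(q):=q/\|q\|$ for $q\neq0$ and $\dir(0):=0$.

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$ and $r>0$.

\medskip
\noindent{\bf Iterative step:} Let $x=x^k$. Evaluate at $x$ and choose
$b=b^k\in\RR^m$.

\smallskip
\noindent{\it 1. First trial point.} Find a solution $v$ of the convex
problem
\begin{equation}\label{model}
\theta:=\min\{\varphi(F(x)+J(x)v-b):\ v\in C-x,\ \|v\|\le r\},
\end{equation}
and set $w=x+v$. Find multipliers $\nu\in N_C(w)$, $t\ge0$ and
$\omega=\sum_{i=1}^{\ell}\lambda_i\omega_i$, a convex combination of
$\ell\le m$ elements of $G$, such that
\begin{gather}
J(x)^T\omega+\nu=t(x-w),\qquad t\,(r-\|x-w\|)=0,\label{kkt}\\
\ip{\omega_i}{F(x)+J(x)v-b}=\theta,\qquad i=1,\dots,\ell.\label{active}
\end{gather}
Abbreviate $f_i=f_{\omega_i}$ and $u_i=u_{\omega_i}$.

\smallskip
\noindent{\it 2. Test.} Evaluate at $w$, and set $a_i=J(w)^T\omega_i$
and $g=\sum_i\lambda_ia_i+\nu$. If
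\begin{equation}\label{test}
\ip{\dir(g)}{x-w}\ge r/2,
\end{equation}
set $d=\dir(g)$ and go to Step 4.

\smallskip
\noindent{\it 3. Second trial point.} If some $a_j$ is zero, set
$\alpha_j=1$ for one such $j$, $\alpha_i=0$ for $i\ne j$, and
$\gamma=0$. Otherwise let $(\xi,\gamma)$ solve
\begin{equation}\label{minnorm}
\min\Big\{\Big\|\sum_i\xi_ia_i+\gamma\nu\Big\|^2:\
\xi\in\RR^\ell_+,\ \sum_i\xi_i=1,\ \gamma\ge0\Big\},
\end{equation}
and set $\alpha_i=\xi_i\|a_i\|$. In both cases compute
\begin{align*}
p&=\sum_i\alpha_iu_i(w)+\gamma\nu, & w'&=w-3r\dir(p),\\
p'&=\sum_i\alpha_iu_i(w')+\gamma\nu, & d&=\dir(p+p').
\end{align*}

\noindent{\it 4. Update.} Set $w^k=w$ and
$x^{k+1}=P_C\big(x-\frac r2d\big)$.

\medskip
An iteration uses at most three evaluations, at $x$, $w$ and $w'$. The
candidates for a solution are the feasible points $w^k$. When $t>0$,
condition \eqref{kkt} says that $v=P_{C-x}(-J(x)^T\omega/t)$, so $v$
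has the form of the scalarization compatible directions of
\cite{source,fukuda}.

\begin{propn}\label{prop:well}
The iteration is well defined. If Step 3 is executed, the numbers
$\alpha_i\ge0$ are not all zero, and
\begin{equation}\label{balance}
\gamma\ip{\nu}{p}=0,\qquad
\ip{a_i}{\dir(p)}\le\|g\|\quad\text{whenever }\alpha_i>0 .
\end{equation}
\end{propn}

\begin{proof}
Problem \eqref{model} has a finite convex objective and a nonempty
compact feasible set. The origin lies in $C-x$ and in the interior of
$B(0,r)$, so the sum rule for subdifferentials applies. It gives
\eqref{kkt} with $\omega\in\partial\varphi(F(x)+J(x)v-b)$. This
subdifferential is the face of $\Omega$ on which the maximum defining
$\varphi$ is attained. It has dimension at most $m-1$, so $\omega$ is
a convex combination of at most $m$ of its extreme points. These
belong to $G$ and satisfy \eqref{active}.

Problem \eqref{minnorm} asks for the point of least norm in a
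polyhedron, so it has a solution. If some $a_j$ is zero, the remaining
claims are immediate. Otherwise $\alpha_i>0$ exactly when $\xi_i>0$,
and $p=\sum_i\xi_ia_i+\gamma\nu$. Optimality in $\gamma$ gives
$\gamma\ip{\nu}{p}=0$. Optimality in $\xi$ shows that $\ip{a_i}{p}$
has the same value for all $i$ with $\xi_i>0$, and this value is
$\sum_i\xi_i\ip{a_i}{p}=\|p\|^2$. Finally $\|p\|\le\|g\|$, because
$(\lambda,1)$ is feasible for \eqref{minnorm}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

A \emph{modulus} is a concave nondecreasing function
$\mu:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We
allow $\mu(0)>0$. The following hypothesis is in force throughout this
section.

\medskip
\noindent{\bf Assumption 1.} There is a modulus $\mu$ such that
\[
\|(A-A')^T\omega\|\le\mu(\|x-x'\|)
\]
for all $x,x'\in\RR^n$, $A\in\partial F(x)$, $A'\in\partial F(x')$ and
$\omega\in\Omega$.

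\medskip
The main case is $\mu(t)=Lt$. For the orthant with $e=(1,\dots,1)$, it
means that each objective has an $L$--Lipschitz gradient. H\"older
gradients correspond to $\mu(t)=Lt^q$ with $0<q<1$, and
nondifferentiable $M$--Lipschitz objectives to $\mu\equiv2M$.

Integration along a segment gives, for all $\omega\in\Omega$ and
$x,z\in\RR^n$,
\begin{equation}\label{taylor}
|f_\omega(x+z)-f_\omega(x)-\ip{J(x)^T\omega}{z}|\le\rho(\|z\|),
\qquad \rho(\eta):=\int_0^\eta\mu(t)\,dt .
\end{equation}
We measure errors in units of
\[
\kappa:=r\mu(r)>0 .
\]
Concavity gives $\mu(t)\le\mu(r)\max\{1,t/r\}$, and therefore
\begin{equation}\label{rho}
\rho(r)\le\kappa,\qquad\rho(3r)\le5\kappa,\qquad\rho(9r)\le41\kappa .
\end{equation}

The first lemma is the half-ball inequality mentioned in the
introduction. The size of the gradient at $y$ does not appear in it.

\begin{lem}\label{lem:half}
Let $\omega\in G$, $\eta>0$ and $y,w,w'\in\RR^n$. If
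$f_\omega(y)+\rho(\eta)<\min\{f_\omega(w),f_\omega(w')\}$, then
\[
\ip{u_\omega(w)}{w-y}+\ip{u_\omega(w')}{w'-y}
\ge\frac\eta2\,\|u_\omega(w)-u_\omega(w')\| .
\]
\end{lem}

\begin{proof}
Put $u=u_\omega(w)$, $\bar u=u_\omega(y)$ and $z=\eta\dir(u-\bar u)$.
Since $u$ and $\bar u$ are unit vectors,
\[
\ip{u}{z}=-\ip{\bar u}{z}=\frac\eta2\|u-\bar u\| .
\]
The vector $J(y)^T\omega$ is a nonnegative multiple of $\bar u$. So
\eqref{taylor} gives
$f_\omega(y+z)\le f_\omega(y)+\rho(\eta)<f_\omega(w)$, and
\eqref{normal} yields
\[
\ip{u}{w-y}\ge\ip{u}{z}=\frac\eta2\|u-\bar u\| .
\]
The same inequality holds at $w'$, with the same $\bar u$. Add the two
and use the triangle inequality.
\end{proof}

The next lemma and the proposition after it concern a single
iteration, and use its notation.

\begin{lem}\label{lem:step}
For $i=1,\dots,\ell$,
\begin{equation}\label{nearactive}
\Phi_b(w)-2\kappa\le\theta-\kappa\le f_i(w)-\ip{\omega_i}{b}.
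\end{equation}
If Step 3 is executed, then $f_i(w')>f_i(w)-9\kappa$ whenever
$\alpha_i>0$.
\end{lem}

\begin{proof}
Since $\|v\|\le r$, \eqref{taylor} and \eqref{rho} give
$|\ip{\omega'}{F(w)-F(x)-J(x)v}|\le\kappa$ for all
$\omega'\in\Omega$. Hence $\Phi_b(w)\le\theta+\kappa$, and the second
inequality of \eqref{nearactive} follows from \eqref{active}.

Suppose that \eqref{test} fails. We claim that
\begin{equation}\label{smallg}
\|g\|\le\frac2{\sqrt3}\,\mu(r).
\end{equation}
Let $g_0=t(x-w)$. By \eqref{kkt}, $g-g_0=(J(w)-J(x))^T\omega$, so
$\|g-g_0\|\le\mu(r)$. This proves the claim if $t=0$. If $t>0$, then
$\|x-w\|=r$, and the failure of \eqref{test} gives
$\ip{g}{g_0}\le\frac12\|g\|\|g_0\|$. Thus
\[
\mu(r)^2\ge\|g\|^2-\|g\|\|g_0\|+\|g_0\|^2\ge\tfrac34\|g\|^2,
\]
which is \eqref{smallg}. If $\alpha_i>0$, then \eqref{taylor},
\eqref{balance}, \eqref{smallg} and \eqref{rho} yield
\[
f_i(w')\ge f_i(w)-3r\ip{a_i}{\dir(p)}-\rho(3r)
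\ge f_i(w)-(2\sqrt3+5)\kappa .
\]
Since $2\sqrt3+5<9$, the proof is complete.
\end{proof}

We come to the central estimate. An advantage of order $r\mu(r)$ in
the values produces a cut with margin of order $r$.

\begin{propn}\label{prop:cut}
Let $y\in C$, and suppose that at iteration $k$
\begin{equation}\label{H}
f_i(y)\le f_i(w)-50\kappa,\qquad i=1,\dots,\ell .
\end{equation}
Then $\ip{d}{x^k-y}\ge r/2$, and
\begin{equation}\label{fejer}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-r^2/4 .
\end{equation}
\end{propn}

\begin{proof}
By \eqref{H} and \eqref{normal}, and because $\nu\in N_C(w)$,
\begin{equation}\label{signs}
\ip{u_i(w)}{w-y}>0\quad(i=1,\dots,\ell),\qquad \ip{\nu}{w-y}\ge0 .
\end{equation}
The vector $g$ is a nonnegative combination of $\nu$ and the $u_i(w)$,
so $\ip{g}{w-y}\ge0$. If \eqref{test} holds, it follows that
$\ip{d}{x-y}\ge\ip{d}{x-w}\ge r/2$.

Now suppose that Step 3 is executed. Some $\alpha_i$ is positive, so
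\eqref{signs} gives $\ip{p}{w-y}>0$. In particular $p\neq0$. For each
$i$ with $\alpha_i>0$, we obtain from \eqref{H}, \eqref{rho} and Lemma
\ref{lem:step} that
\[
f_i(y)+\rho(9r)\le f_i(w)-9\kappa<\min\{f_i(w),f_i(w')\}.
\]
So Lemma \ref{lem:half} applies to these indices with $\eta=9r$.
Moreover, by \eqref{balance} and \eqref{signs},
$\gamma\ip{\nu}{w'-y}=\gamma\ip{\nu}{w-y}\ge0$. Summing with the
weights $\alpha_i$, we get
\[
\ip{p}{w-y}+\ip{p'}{w'-y}
\ge\frac{9r}2\sum_i\alpha_i\|u_i(w)-u_i(w')\|
\ge\frac{9r}2\|p-p'\| .
\]
On the other hand,
\[
\ip{p'}{w-w'}=3r\ip{p'}{\dir(p)}\ge3r\big(\|p\|-\|p-p'\|\big).
\]
The sum of these two inequalities is
\[
\ip{p+p'}{w-y}\ge\frac{3r}2\big(2\|p\|+\|p-p'\|\big).
\]
The right-hand side is positive and at least $\frac{3r}2\|p+p'\|$.
Hence $p+p'\ne0$ and $\ip{d}{w-y}\ge3r/2$. As $\|x-w\|\le r$, we
again have $\ip{d}{x-y}\ge r/2$.

In both cases $d$ is a unit vector. Since $P_C$ is nonexpansive and
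$y\in C$,
\[
\|x^{k+1}-y\|^2\le\|x-y\|^2-r\ip{d}{x-y}+r^2/4\le\|x-y\|^2-r^2/4 .
\qedhere
\]
\end{proof}

We first keep the reference vector fixed. A natural choice is
$b=F(x^0)$. The minimizers of $\Phi_b$ are then the points that
improve on $x^0$ by the largest multiple of $e$. The next two theorems
use the following hypothesis.

\medskip
\noindent{\bf Assumption 2.} We have $b^k=b$ for all $k$, the set $S$
of minimizers of $\Phi_b$ on $C$ is nonempty, and $R>0$ satisfies
$\dist(x^0,S)\le R$. We put $\Phi_b^*:=\min_C\Phi_b$.

\medskip
This is our main result.

\begin{thm}\label{thm:main}
Under Assumptions 1 and 2, there is a first index $k^*$ with
$\Phi_b(w^{k^*})<\Phi_b^*+52\,r\mu(r)$. It satisfies
\begin{equation}\label{hit}
k^*\le\frac{4\dist(x^0,S)^2}{r^2},\qquad
\|x^k-y\|\le\|x^0-y\|\quad(y\in S,\ k\le k^*).
\end{equation}
In particular, the following hold.
\begin{itemize}
\item[i)] Let $N\ge1$ and $r=3R/\sqrt N$. A point $\bar w$ with the
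least value of $\Phi_b$ among $w^0,\dots,w^{N-1}$ satisfies
\[
\Gamma(\bar w)\le\Phi_b(\bar w)-\Phi_b^*
\le468\,\frac R{\sqrt N}\,\mu\Big(\frac R{\sqrt N}\Big).
\]
\item[ii)] Let $\mu(t)=Lt$ and $r=\sqrt{\varepsilon/(52L)}$. Then
$\Gamma(w^k)\le\Phi_b(w^k)-\Phi_b^*<\varepsilon$ for some
$k\le208LR^2/\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
Let $y\in S$. If $\Phi_b(w^k)\ge\Phi_b^*+52\kappa$, then
\eqref{nearactive} gives
\[
f_i(y)-\ip{\omega_i}{b}\le\Phi_b^*\le\Phi_b(w^k)-52\kappa
\le f_i(w^k)-\ip{\omega_i}{b}-50\kappa .
\]
This is \eqref{H}, so \eqref{fejer} holds at iteration $k$. If this
happens at the first $j$ iterations, then $jr^2/4\le\|x^0-y\|^2$.
Hence $k^*$ exists and \eqref{hit} holds.

In i) we have $k^*\le4N/9<N$ and $\mu(r)\le3\mu(R/\sqrt N)$. In ii) we
have $52\kappa=\varepsilon$. The bounds on $\Gamma$ come from
\eqref{gap}.
\end{proof}

The choice of $r$ in i) does not involve $\mu$, and the choice in ii)
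does not involve $R$. If both are known, restarts give a convergent
sequence with the same rate. Put $\bar x^0=x^0$ and, for $j\ge1$,
\[
r_j=2^{-j}R,\qquad N_j=4^{j+2},\qquad
\varepsilon_j=52\,r_j\mu(r_j).
\]
In stage $j$, run $N_j$ iterations from $\bar x^{j-1}$ with $r=r_j$.
Let $\bar x^j$ be the \emph{first} point $w^k$ of this stage such that
$\Phi_b(w^k)\le\min_{l<N_j}\Phi_b(w^l)+\varepsilon_j$.

\begin{thm}\label{thm:full}
Under Assumptions 1 and 2, the sequence $(\bar x^j)$ converges to a
point of $S$, hence to a weakly efficient point of \eqref{P}. The
point $\bar x^j$ is obtained with fewer than $4^{j+3}$ evaluations,
and
\[
\Gamma(\bar x^j)\le\Phi_b(\bar x^j)-\Phi_b^*\le2\varepsilon_j .
\]
\end{thm}

\begin{proof}
We show by induction that, for $j\geq 1$,
\begin{equation}\label{quasi}
\Phi_b(\bar x^j)\le\Phi_b^*+2\varepsilon_j,\qquad
\|\bar x^j-y\|\le\|\bar x^{j-1}-y\|+r_j\quad(y\in S).
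\end{equation}
If this holds for the stages before $j$, then
$\dist(\bar x^{j-1},S)<2R$. By \eqref{hit}, the index $k^*$ of stage
$j$ is smaller than $16R^2/r_j^2=N_j$. So the least value of the stage
is below $\Phi_b^*+\varepsilon_j$, which gives the first inequality.
The point $w^{k^*}$ passes the selection test, and therefore
$\bar x^j=w^k$ for some $k\le k^*$. The second inequality now follows
from \eqref{hit} and $\|w^k-x^k\|\le r_j$.

By \eqref{quasi}, the sequence is bounded. Its accumulation points lie
in $S$, because $\varepsilon_j\to0$ and $\Phi_b$ is continuous. If $y$
is one of them, then $\|\bar x^l-y\|\le\|\bar x^j-y\|+r_j$ for all
$l>j$, so the whole sequence converges to $y$. The number of
evaluations is at most $3(N_1+\dots+N_j)<4^{j+3}$.
\end{proof}

The reference vector need not be fixed in advance. The next version
keeps a record $z^k$, and replaces it only when the order $\preceq_K$
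allows.

\begin{thm}\label{thm:descent}
Put $z^0=x^0$ and $b^k=F(z^k)$. Let $z^{k+1}=w^k$ if
$F(w^k)\preceq_K F(z^k)$, and $z^{k+1}=z^k$ otherwise. Then $(F(z^k))$
is $K$--decreasing, and every $y\in C$ with
$F(y)\preceq_K F(z^N)-52\kappa e$ satisfies
$\|y-x^0\|\ge r\sqrt N/2$.

In particular, if $\{y\in C:F(y)\preceq_K F(x^0)\}\subset B(x^0,R)$
and $r=3R/\sqrt N$, then
\[
\Gamma(z^N)\le468\,\frac R{\sqrt N}\,\mu\Big(\frac R{\sqrt N}\Big).
\]
\end{thm}

\begin{proof}
Monotonicity holds by construction. Take such a point $y$ and let
$k<N$. Then $f_i(y)\le f_i(z^{k+1})-52\kappa$ for all indices $i$ of
iteration $k$. If $w^k$ is accepted, this implies \eqref{H}. If it is
rejected, then $z^{k+1}=z^k$ and $\Phi_{b^k}(w^k)>0$. So
\eqref{nearactive} gives $f_i(w^k)>f_i(z^k)-2\kappa$, and \eqref{H}
holds again. Summing \eqref{fejer} over $k<N$ yields
$Nr^2/4\le\|x^0-y\|^2$.

Under the additional hypotheses, such a point $y$ would lie in
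$B(x^0,R)$, while $r\sqrt N/2>R$. So there is none, and
$\Gamma(z^N)\le52\kappa$.
\end{proof}

A third choice of $b^k$ solves quasiconvex programs with cone
constraints,
\begin{equation}\label{program}
\min f_0(x),\quad\text{s.t. }F_1(x)\preceq_{K_1}0,\ x\in C.
\end{equation}
It requires no constraint qualification and no bound on Lagrange
multipliers.

\begin{cor}\label{cor:program}
Let $F=(f_0,F_1)$, $K=\RR_+\times K_1$ and $e=(1,e_1)$. The vectors
$b^k$ can be chosen, without further evaluations, so that for every
feasible point $y$ of \eqref{program} there is
$k\le4\|x^0-y\|^2/r^2$ with
\[
f_0(w^k)<f_0(y)+50\kappa,\qquad F_1(w^k)\preceq_{K_1}52\kappa\,e_1 .
\]
Thus, if $\mu(t)=Lt$ and \eqref{program} has a solution in $B(x^0,R)$,
an $\varepsilon$--optimal and $\varepsilon$--feasible point is found
within $1+208LR^2/\varepsilon$ iterations.
\end{cor}

\begin{proof}
The set $G$ consists of $(1,0)$ and of vectors of the form
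$(0,\omega')$. Let $\bar\theta$ be the value of \eqref{model} for the
map $F_1$ alone, with reference vector $0$. We take $b^k=(\beta,0)$.
The value $\theta$ of \eqref{model} is continuous in $\beta$. It tends
to $+\infty$ as $\beta\to-\infty$. For all large $\beta$ it equals
$\bar\theta$, and $(1,0)$ does not satisfy \eqref{active}. If
$\bar\theta\ge51\kappa$, choose such a large $\beta$. Otherwise choose
$\beta$ so that $\theta=51\kappa$.

In both cases $\theta\ge51\kappa$. For $\omega_i=(0,\omega')$,
inequality \eqref{nearactive} gives
$f_i(w^k)\ge50\kappa\ge f_i(y)+50\kappa$. By \eqref{fejer}, condition
\eqref{H} must fail at some $k\le4\|x^0-y\|^2/r^2$, and it can fail
only for $\omega_i=(1,0)$. At that iteration
$f_0(w^k)<f_0(y)+50\kappa$ and $\theta=51\kappa$. By
\eqref{nearactive}, $\Phi_{b^k}(w^k)\le52\kappa$, which gives the
bound on $F_1(w^k)$. For the last assertion take
$r=\sqrt{\varepsilon/(52L)}$.
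\end{proof}

\section{Optimality of the method}\label{sec:lower}

We now show that Theorem \ref{thm:main} cannot be improved, apart from
its constant. The construction hides a vector of signs in a convex
function, in the manner of Nemirovski and Yudin \cite{nemirovski}, and
smooths it locally, as in \cite{guzman}. Quasiconvexity then allows us
to flatten this function and add a well around its minimizer.

\begin{thm}\label{thm:lower}
Fix $K$, $e$, a modulus $\mu$, $R>0$ and an integer $N\ge1$. Let
$n=16N$, $C=\RR^n$ and $x^0=0$. For every randomized method that makes
at most $N$ evaluations and returns a point $\hat x$, there is a
continuously differentiable $K$--quasiconvex map $F$ with the
following properties.
\begin{itemize}
\item[i)] $F$ satisfies Assumption 1 with modulus $\mu$.
\item[ii)] There is a point $y$ with $\|y\|=R$ that is the only
minimizer of each $\Phi_b$ and the only critical point of each
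$f_\omega$, $\omega\in\Omega$.
\item[iii)] With probability at least $3/4$,
\[
\Gamma(\hat x)\ge2^{-12}\,\frac R{\sqrt N}\,
\mu\Big(\frac R{\sqrt N}\Big).
\]
\end{itemize}
\end{thm}

\begin{proof}
We take $F=fe$ for a scalar function $f$. Then $f_\omega=f$ for all
$\omega\in\Omega$, each $\Phi_b$ differs from $f$ by a constant, and
$\Gamma=f-\inf f$.

\smallskip
\noindent{\it Construction.} Put $\delta=R/\sqrt n$, $a=\delta/4$ and
$c=\delta/(32R)\le1/32$. For $s\in\{-1,1\}^n$, let $y=\delta s$ and
\begin{equation}\label{h}
h(x)=\max\Big\{\|x\|-2R,\ \max_{1\le i\le n}c^i\big(\tfrac\delta2-s_ix_i\big),\
c^{n+1}\|x-y\|\Big\}.
\end{equation}
Let $W$ be a random vector with a smooth radial density supported in
$B(0,\delta/8)$, and set $H(x)=\mathbb E\,h(x+W)$. The function $h$ is
convex and $1$--Lipschitz. So $H$ is smooth and convex,
$\|\nabla H\|\le1$, and $\nabla H$ has a Lipschitz constant $\Lambda$
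that does not depend on $s$. Define
\[
f=\tau H+D,\qquad
D(x)=-\Delta\Big(\max\Big\{0,1-\frac{\|x-y\|^2}{a^2}\Big\}\Big)^2,
\]
where $\Delta=a\mu(a)/16$ and $\tau$ is a fixed number with
$0<\tau\le\mu(a)/(2\max\{2,\Lambda a\})$.

\smallskip
\noindent{\it Smoothness.} The gradient of $D$ is bounded by
$4\Delta/a$ and is $8\Delta/a^2$--Lipschitz. Hence each of
$\tau\nabla H$ and $\nabla D$ varies by at most
$\frac12\mu(a)\min\{1,t/a\}$ between points at distance $t$. Since
$\mu(a)\min\{1,t/a\}\le\mu(t)$, property i) follows.

\smallskip
\noindent{\it Quasiconvexity.} Define $\chi$ by
$\chi(\|z\|)=c^{n+1}\,\mathbb E\|z+W\|$. This function of $z$ is
convex. Its only minimizer is $0$, because for $z\ne0$
\[
2\,\mathbb E\|z+W\|=\mathbb E(\|W+z\|+\|W-z\|)>2\,\mathbb E\|W\| .
\]
Thus $\chi'>0$ on $(0,\infty)$. On $B(y,\delta/2)$, all terms of
\eqref{h} except the last are nonpositive. Therefore
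$H(x)\ge\chi(\|x-y\|)$ everywhere, with equality on $B(y,3\delta/8)$.

On $B(y,a)$, the function $f$ is an increasing function of $\|x-y\|$,
and $f\le\tau H\le\tau\chi(a)$. Outside this ball,
$f=\tau H>\tau\chi(a)$. So the level sets of $f$ below $\tau\chi(a)$
are balls or empty, and the others are level sets of $H$. Hence $f$ is
quasiconvex, and $F$ is $K$--quasiconvex by Theorem \ref{thm:bbp}.

In $B(y,a)\setminus\{y\}$ the radial derivative of $f$ is positive.
Outside the ball, $\nabla f=\tau\nabla H\ne0$, because $H$ is convex
and exceeds $H(y)$ there. This proves ii), and shows that the vectors
$u_\omega$ give no extra information at points other than $y$. We also
have
\begin{equation}\label{well}
\Gamma(x)=f(x)-f(y)\ge\Delta\quad\text{if }\|x-y\|\ge a .
\end{equation}

\smallskip
\noindent{\it Information in one evaluation.} Let $i(x)$ be the first
index with $s_ix_i\le0$, and put $i(x)=n$ if there is none. We claim
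that $s_1,\dots,s_{i(x)}$ determine $f$ near $x$. This is clear if
$i(x)=n$, so let $i=i(x)<n$ and $z\in B(x,\delta/4)$. At $z$, the term
of index $i$ in \eqref{h} is at least $c^i\delta/4$. Each later term,
including the last one, is at most $c^{i+1}(\|z\|+R)$. This quantity
is at most $c^i\delta/8$ if $\|z\|\le3R$, and less than $\|z\|-2R$ if
$\|z\|>3R$. So the later terms do not affect $h$ on $B(x,\delta/4)$,
nor $H$ on $B(x,\delta/8)$. Also $\|x-y\|\ge\delta$, so $D$ vanishes
near $x$. The claim follows.

\smallskip
\noindent{\it Conclusion.} Draw $s$ uniformly at random, and treat
$\hat x$ as one more evaluation. After an evaluation at $x$, reveal
$s_1,\dots,s_{i(x)}$. By the claim, this is at least as much as the
method learns. Given what has been revealed, the remaining signs are
independent and uniform. When they are read in order at the next
point, each one ends the reading with probability at least $1/2$. So
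an evaluation reveals at most two new signs on average, and the
expected total is at most $2(N+1)\le n/4$.

If $\|\hat x-y\|<a$, all $n$ signs are revealed. By Markov's
inequality this has probability at most $1/4$. Hence there is a fixed
$s$ for which, by \eqref{well}, $\Gamma(\hat x)\ge\Delta$ with
probability at least $3/4$. Finally, $a=R/(16\sqrt N)$ and
$\mu(a)\ge\mu(R/\sqrt N)/16$, which gives iii).
\end{proof}

The same functions show that the projected gradient method has no
guarantee of this kind, even for pseudoconvex problems in a fixed
dimension.

\begin{exa}
Take $m=1$, $\mu(t)=Lt$ and $N=1$ in the construction above. The
method of \cite{source,fukuda}, with parameter $\hat\beta$, uses step
sizes at most one and directions $v$ with
$\hat\beta\ip{\nabla f(x)}{v}+\|v\|^2/2\le0$. Outside $B(y,a)$ its
steps therefore have length at most $2\hat\beta\tau$. By \eqref{well},
it needs at least $(R-a)/(2\hat\beta\tau)$ iterations to bring the gap
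below $\Delta$. This number tends to infinity as $\tau\to0$, while
$L$, $R$, $n$ and $\Delta$ stay fixed.
\end{exa}

\section{Final Remarks}\label{sec:final}

Theorems \ref{thm:main} and \ref{thm:lower} show that the optimal
dimension-free error after $N$ evaluations is of order
$(R/\sqrt N)\mu(R/\sqrt N)$. For $\mu(t)=Lt^q$, $0\le q\le1$, and
small $\varepsilon$, the number of evaluations needed is therefore of
exact order $(LR^{1+q}/\varepsilon)^{2/(1+q)}$. The lower bound uses a
single unconstrained objective. So conflicting objectives, general
orders and constraints do not increase the worst-case complexity of
quasiconvex minimization by more than a constant factor.

It matters that the method sees the vector $F$ and its Jacobian. If
only $\Phi_b$ and one subgradient were available, affine maps with
many components would already require order $M^2R^2/\varepsilon^2$
evaluations, by the classical lower bound of \cite{nemirovski}.

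The normals in Definition \ref{def:oracle} cannot be dispensed with
for general quasiconvex objectives. The function $D$ of Section
\ref{sec:lower} is quasiconvex, and its values and gradients vanish
outside a small ball whose position is unknown.

We stated the hypotheses on all of $\RR^n$ for simplicity. For a given
$r$, the proofs use them only on an open convex set containing
$C+B(0,9r)$. This covers, for compact $C$ and small $r$, ratios of
smooth convex functions to affine functions that are positive on $C$.
The second trial point may lie outside $C$, at distance at most $3r$.
We do not know whether the same rates hold when $F$ is quasiconvex
only on $C$. We have also counted evaluations only, taking the convex
subproblems \eqref{model} and \eqref{minnorm} to be solved exactly.

\end{document}
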